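# Greedy Approximation in Arbitrary Banach Spaces: Smooth Solutions at the Entropy Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Relaxed greedy algorithms keep the coefficients of their iterates bounded, but guarantee only the rate $n^{-1/2}$. The orthogonal greedy algorithm converges at the often much faster rate of the metric entropy, but it needs a Hilbert space and its coefficients may blow up.

We construct a greedy algorithm that has both advantages and works in every Banach space. If the entropy numbers of the correlation functions of the dictionary decay like $n^{-r}$, then $n$ steps reduce the residual to the noise level plus $\mathcal O(n^{-r})$, for every $r\neq1$. For $r>1$ the entropy of the symmetric convex hull can be used instead. The sum of the coefficients never exceeds that of the exact data, although this value is not known to the algorithm. At $r=1$ the rate is $n^{-1}\log n$, and we prove that this logarithm is unavoidable for the selection condition that we use.

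**Keywords:** Greedy Algorithm, Metric Entropy, Data Noise, Banach Space, Cutting Plane Method

**AMS Subject Classification:** 41A46, 41A65, 52A40, 90C25

## 1 Introduction

Neural networks, radial basis functions and cubature rules all replace an element $f$ of a real Banach space $X$ by a short sum

$$f_n=\sum_{i=1}^n c_ig_i,\qquad g_i\in G. \tag{1.1}$$

Let the dictionary $G$ be a compact subset of the unit ball with $0\in G$, and put $G_b=bG$. We do not assume that $G$ is symmetric. Following Hofinger [7], we measure the smoothness of $f$ by a number $B$ with $f\in\overline{\mathrm{co}}(G_B)$. In practice $B$ is unknown, and only data $f^\delta$ with $\|f-f^\delta\|\le\delta$ are available.

For Hilbert spaces, Hofinger showed that a greedy algorithm can estimate $B$ from below while it runs. Its iterates stay in $\mathrm{co}(G_B)$, so they are never rougher than $f$. His method rests on the classical rate $n^{-1/2}$, and its stopping index is of order $\delta^{-2}$.

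Faster rates have been found since. If the entropy numbers of the symmetric convex hull of $G$ decay like $n^{-r}$ with $r>1/2$, the orthogonal greedy algorithm converges like $n^{-r}$ (Siegel and Xu [19], see also [8]). This theory has two drawbacks:

1. Smoothness is lost. The iterates can have arbitrarily large variation norm, and [19] asks whether any greedy algorithm attains the entropy rate with bounded coefficients.
2. It depends on the geometry of $X$. Li and Zhang [9] obtain the entropy rate up to a logarithm in $L_p$ for $2<p<\infty$. The estimates for general uniformly smooth spaces lose a Banach–Mazur factor, which may be a power of $n$ (see [9]). They do not apply in $L_1$ or in the uniform norm, where incremental convex approximation need not converge at all [4].

Our purpose is to remove both drawbacks. We fix a known compact, convex, symmetric set $K$ with $G\subset K$, contained in the unit ball of $X$. Let $U^*$ be the closed unit ball of $X^*$, and let

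$$\widehat K=\{\,h\mapsto\langle y,h\rangle \mid y\in U^*\}\subset\ell_\infty(K)$$

be the set of *correlation functions*, with the supremum norm. We write $H(S,s)$ for the logarithm of the least number of closed balls of radius $s$, centred in $S$, that cover $S$. Allowing arbitrary centres changes $s$ by a factor of at most $2$. For $r>0$ and $A\ge1$ we consider the conditions

$$H(K,s)\le (A/s)^{1/r}\quad\text{for all }s>0, \tag{E}$$

$$H(\widehat K,s)\le (A/s)^{1/r}\quad\text{for all }s>0. \tag{E*}$$

They say that the respective entropy numbers are $\mathcal O(An^{-r})$. Up to the value of $A$ they are equivalent if $X$ has nontrivial type [2], for instance in $L_p$ with $1<p<\infty$. They also agree for symmetric kernels in the uniform norm (Section 6). We keep them apart because entropy duality fails in general [15].

The algorithm accesses $G$ only through *selections*. It submits a functional $y\in X^*$ and receives some $g\in G$ that is *admissible*, meaning

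$$B\,\langle y,g\rangle\ge\langle y,f\rangle. \tag{1.2}$$

The usual greedy choice, a maximizer of $\langle y,\cdot\rangle$ over $G$, is always admissible and requires knowledge of neither $B$ nor $f$. An element attaining a fraction $\gamma$ of the maximum is admissible with $B/\gamma$ in place of $B$. Put

$$\kappa_r(n)=n^{-r}\quad(r\ne1),\qquad \kappa_1(n)=n^{-1}\log(n+1).$$

Constants $C_r$ and $C_p$ depend only on their index and may change from line to line.

**Theorem 1.1.** *Let $X$ be any real Banach space. Assume* (E\*), *or assume* (E) *and $r>1$. Let $f\in\overline{\mathrm{co}}(G_B)$ and $\|f-f^\delta\|\le\delta$ with $\delta\ge0$. Then Algorithm 4.1, which does not use $B$, has the following property. For every $n\ge1$, after $n$ admissible selections its iterate* (1.1) *satisfies*

$$c_i\ge0,\qquad \sum_{i=1}^n c_i\le B,\qquad \|f^\delta-f_n\|\le\delta+C_r\,A\,B\,\kappa_r(n). \tag{1.3}$$

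In Hilbert spaces this answers the question of [19], with coefficient bound exactly $B$. In general Banach spaces we are not aware of an earlier proof that such approximations even exist. The exception at $r=1$ is real.

**Theorem 1.2.** *Let $n\ge1$.*

*(i) For every $r>0$ there are $X,G,K$ satisfying* (E) *and* (E\*) *with $A=C_r$, and $f\in\mathrm{co}(G)$, such that the distance from $f$ to the span of any $n$ elements of $G$ is at least $n^{-r}/2$.*

*(ii) There are $X,G,K$ satisfying* (E\*) *with $r=1$ and $A=240$, and $f\in\mathrm{co}(G)$, such that any $n$ adaptively chosen functionals can be answered by elements $g_1,\dots,g_n$ that are admissible for $B=1$ and satisfy*

$$\mathrm{dist}\big(f,\mathrm{span}\{g_1,\dots,g_n\}\big)\ge\frac{\log(n+1)}{70\,n}.$$

These theorems count selections and terms. We give no bound on the arithmetic needed to compute the functionals, which may be very large. We also do not know whether (E) suffices when $r\le1$ and $X$ has trivial type.

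Classical greedy algorithms test the dictionary with the norming functional of the residual. We consider instead all functionals that could still separate the data from the selected elements, and test with a centre of this set. Every admissible answer cuts off the centre. Solving a problem by cutting planes in its dual is a familiar idea [14], and our update of the smoothness estimate is in the spirit of [7] and [6]. The new task is to find centres for which the number of cuts is governed by entropy, with no dependence on the dimension or the norm.

Sections 2 and 3 construct such centres for $r\le1$ and $r>1$, by two different methods. Section 4 contains the adaptive algorithm and the proof of Theorem 1.1. Theorem 1.2 is proved in Section 5, and Section 6 gives examples.

## 2 Cutting Rules for Slowly Decaying Entropy Numbers

In this section and the next, $F$ is a nonempty, convex, totally bounded subset of $\ell_\infty(T)$, where $T$ is any set.

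**Definition 2.1.** A *cutting rule* for $F$ assigns a function $u_k\in F$ to every list $(t_1,\sigma_1),\dots,(t_{k-1},\sigma_{k-1})$ in $T\times\{\pm1\}$, including the empty list. It has *length at most $N$ at margin $\varepsilon$* if $n\le N$ whenever some $u^*\in F$ satisfies

$$\sigma_k\big(u^*(t_k)-u_k(t_k)\big)\ge\varepsilon,\qquad k=1,\dots,n. \tag{2.1}$$

The requirement $u_k\in F$ is essential. The pointwise median of the surviving elements of a net would halve that net in every step, as in the halving algorithm [10]. But a median of linear functionals is not linear, so an admissible answer to it need not exist.

We therefore use a mean. A cut through the mean may remove only a few distant elements, so the weights must reward the removal of distant elements. Hierarchies of nets are used in online regression as well [5].

**Theorem 2.2.** *For every $\varepsilon>0$ there is a cutting rule for $F$ whose length at margin $\varepsilon$ is at most*

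$$\sum_{j\ge0}2^jH(F,2^j\eta),\qquad \eta=\varepsilon/12. \tag{2.2}$$

*Proof.* Choose minimal $2^j\eta$-nets $F_j\subset F$ for $j=0,\dots,J$, where $J\ge1$ is so large that $F_J$ is a single point, the root. Regard the nets as disjoint levels of a tree by giving each $v\in F_j$, $j<J$, a parent in $F_{j+1}$ at distance at most $2^{j+1}\eta$. Along any path $v_J,\dots,v_0$ from the root to level $0$,

$$\|v_j-v_0\|_\infty\le(2^{j+1}-2)\eta. \tag{2.3}$$

Nodes will be deleted during the process. A deleted node has weight $Z(v)=0$. The other nodes have weight $1$ on level $0$, and on higher levels

$$Z(v)=\Big(\sum_{v'\text{ child of }v}Z(v')\Big)^{1/2}.$$

Let $m_j$ be the largest initial weight on level $j$. Then $m_{j+1}^2\le|F_j|\,m_j$. Hence the potential $\Psi=2^J\log Z(\text{root})$ is initially at most (2.2).

If the root has positive weight, draw a random path from the root downwards, choosing each child with probability proportional to its weight. The rule outputs $u_k=\mathbb E\,v_0$, which lies in $F$ by convexity. If the root has weight zero, the output is arbitrary. On receiving $(t_k,\sigma_k)$, put

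$$d(v)=\varepsilon-\sigma_k\big(v(t_k)-u_k(t_k)\big),$$

and delete, on every level $j$, all nodes with $d(v)\ge2^{j+1}\eta$.

Suppose (2.1) holds, so that $d(u^*)\le0$ in every step. Take a node of level $0$ within $\eta$ of $u^*$. By (2.3), its ancestor on level $j$ has $d\le(2^{j+1}-1)\eta$. No node of this path is ever deleted, and so $\Psi\ge0$ throughout.

It remains to show that each step lowers $\Psi$ by at least $1$. For the random path of this step, let $w=2^j$ if $j$ is the highest level on which its node gets deleted, and $w=0$ if there is no such level. If $w=0$, then $d(v_0)<2\eta$. If $w=2^j$, then $j<J$ and $v_{j+1}$ survives, so (2.3) gives $d(v_0)<2^{j+3}\eta$. In both cases $d(v_0)\le4\eta+8\eta w$. Since $\mathbb E\,d(v_0)=\varepsilon=12\eta$, we obtain $\mathbb E\,w\ge1$.

Let $Z'$ denote the new weights. For a node $v$ on level $j$ with $Z(v)>0$, define $w_v$ in the same way as $w$, using a random path started at $v$. We claim that

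$$Z'(v)/Z(v)\le1-2^{-j}\,\mathbb E\,w_v. \tag{2.4}$$

If $v$ is deleted, both sides are $0$. If $v$ survives and $j=0$, both are $1$. If $v$ survives and $j>0$, then $(Z'(v)/Z(v))^2$ is the expectation of $Z'/Z$ at the random child. By induction this is at most

$$1-2^{1-j}\,\mathbb E\,w_v\le\big(1-2^{-j}\,\mathbb E\,w_v\big)^2.$$

This proves (2.4). At the root it gives $Z'/Z\le1-2^{-J}$, so $\Psi$ drops by at least $1$. $\square$

**Corollary 2.3.** *Let $H(F,s)\le(A/s)^p$ for all $s>0$. Then the length is at most $C_p(A/\varepsilon)^p$ if $p>1$, and at most $C(A/\varepsilon)\log(2+A/\varepsilon)$ if $p=1$.*

*Proof.* For $p>1$ the sum (2.2) is bounded by a geometric series. For $p=1$ each term is at most $A/\eta$. The terms with $2^j\eta\ge2A$ vanish, because an entropy below $\log2$ is zero. $\square$

## 3 Cutting Rules for Rapidly Decaying Entropy Numbers

For $p<1$ the bound (2.2) is only of order $1/\varepsilon$, and we turn to volumes. The method of centres of gravity, started on a thickened body $E+W$, locates a point of $E$ up to $W$ in about $\log\big(\mathrm{vol}(E+W)/\mathrm{vol}(W)\big)$ steps. Thickening by a ball is a known device, used for instance in [11]. For a Euclidean ball $W$, however, this ratio grows with the dimension even if $E$ is a segment. The next lemma constructs a small body for which the dimension disappears.

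**Lemma 3.1.** *Let $E$ be a symmetric convex body in a finite-dimensional space $V$. Let $|\cdot|$ be a seminorm on $V$ with respect to which $H(E,s)\le(A/s)^p$ for all $s>0$, where $0<p<1$. For $\rho>0$ put*

$$a=\tfrac{1+p}2,\qquad \tau_j=2^{aj},\qquad s_j=(1-2^{a-1})\,2^{-j}\rho,\qquad E_j=\{u\in E\mid |u|\le s_j\},$$

*and choose $J$ with $\dim V/\tau_J\le(A/\rho)^p$. Then $W=\sum_{j=0}^J\tau_jE_j$ satisfies $|w|\le\rho$ for all $w\in W$, and*

$$\mathrm{vol}(E+W)\le\exp\big(C_p(A/\rho)^p\big)\,\mathrm{vol}(W). \tag{3.1}$$

*Proof.* The first assertion follows from $\sum_j\tau_js_j\le\rho$.

Put $h_j=(A/s_j)^p$. For every symmetric convex body $Q$ and every $\tau\ge0$ we have

$$\mathrm{vol}(Q+\tau E)\le e^{h_j}\,\mathrm{vol}(Q+\tau E_j). \tag{3.2}$$

This is a standard argument from the theory of $M$-ellipsoids (cf. [16, Chapter 7]). The body $E$ is a union of at most $e^{h_j}$ convex pieces $P=\{u\in E\mid |u-x|\le s_j\}$, and each satisfies $\frac12(P-P)\subset E_j$. The bodies $Q+\tau P$ and $Q-\tau P$ have equal volume. By the Brunn–Minkowski inequality this volume is at most that of their Minkowski average, which is contained in $Q+\tau E_j$. Summing over the pieces gives (3.2).

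Let $W_j=\sum_{i=j}^J\tau_iE_i$, and define

$$\gamma_J=\dim V/\tau_J,\qquad \gamma_j=\gamma_{j+1}+h_{j+1}/\tau_j.$$

We prove by downward induction that

$$\mathrm{vol}(W_j+\tau E_j)\le e^{\gamma_j\tau}\,\mathrm{vol}(W_j)\qquad\text{for all }\tau\ge0. \tag{3.3}$$

For $j=J$ the ratio of the volumes is $(1+\tau/\tau_J)^{\dim V}$, so (3.3) holds.

For $j<J$, the function $\varphi(\tau)=\log\mathrm{vol}(W_{j+1}+\tau E_j)$ is concave on $[0,\infty)$, again by Brunn–Minkowski. Using $E_j\subset E$, then (3.2), and then the induction hypothesis, we find

$$\varphi(\tau_j)\le h_{j+1}+\log\mathrm{vol}(W_{j+1}+\tau_jE_{j+1})\le h_{j+1}+\gamma_{j+1}\tau_j+\varphi(0)=\varphi(0)+\gamma_j\tau_j.$$

By concavity, $\varphi(\tau_j+\tau)-\varphi(\tau_j)\le\gamma_j\tau$, which is (3.3).

Now (3.2) and (3.3) with $j=0$ and $\tau=1$ give $\mathrm{vol}(E+W)\le e^{h_0+\gamma_0}\mathrm{vol}(W)$. Since $p<a$,

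$$h_0+\gamma_0\le h_0+(A/\rho)^p+2^ph_0\sum_{j\ge0}2^{(p-a)j}\le C_p(A/\rho)^p.\qquad\square$$

To cover condition (E) as well, we work with weighted Euclidean seminorms. For a finitely supported probability $q$ on $T$, let $\|u\|_q^2=\sum_tq_tu(t)^2$, and let $H_q$ be the corresponding entropy. Clearly $H_q\le H$.

**Lemma 3.2.** *Let $T$ be finite and let $E\ne\{0\}$ be a compact, convex, symmetric subset of $\mathbb R^T$. Assume $H_q(E,s)\le(A/s)^p$ for all $q$ and $s$, where $0<p<1$. For every $\rho>0$ there is a convex body $W$ in $V=\mathrm{span}\,E$ that satisfies* (3.1) *and*

$$\frac1{\mathrm{vol}(W)}\int_W|w(t)|\,dw\le\rho\qquad\text{for all }t\in T. \tag{3.4}$$

*Proof.* Let $W_q$ be the body of Lemma 3.1 for the seminorm $\|\cdot\|_q$, with the same $J$ for all $q$. Let $m_t(q)$ be the mean of $w(t)^2$ over $W_q$. Since $\|w\|_q\le\rho$ on $W_q$, we have $\sum_tq_tm_t(q)\le\rho^2$.

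The gauge of $E_j$ is the maximum of the gauge of $E$ and $\|\cdot\|_q/s_j$. It depends continuously on $q$, uniformly on $E$. Hence $W_q$ and $m_t(q)$ are continuous in $q$.

Consider the correspondence that sends $q$ to the set of probabilities $q'$ maximizing $\sum_tq'_tm_t(q)$. It has a closed graph and nonempty convex values, so Kakutani's theorem provides a fixed point $q$. At this point

$$\max_tm_t(q)=\sum_tq_tm_t(q)\le\rho^2.$$

The Cauchy–Schwarz inequality gives (3.4) for $W=W_q$. $\square$

We use Grünbaum's inequality for log-concave densities [12]: a closed half-space containing the centroid carries at least the fraction $1/e$ of the total mass.

**Theorem 3.3.** *Let $0<p<1$ and $H_q(F,s)\le(A/s)^p$ for all $q$ and $s$. For every $\varepsilon>0$ there is a cutting rule for $F$ whose length at margin $\varepsilon$ is at most $C_p(A/\varepsilon)^p$.*

*Proof.* Put $\lambda=\varepsilon/4$. After a translation we may assume $0\in F$.

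*Reduction to a finite set.* The values of a finite $\lambda/8$-net of $F$ map $T$ onto a bounded subset of a finite-dimensional space. Choosing a finite $\lambda/4$-net of that subset in the maximum norm, we obtain a finite $T_0\subset T$ with the following property: every $t\in T$ has a representative $t'\in T_0$ with $|u(t)-u(t')|\le\lambda/2$ for all $u\in F$. Thus (2.1) implies

$$\sigma_k\big(u^*(t_k')-u_k(t_k')\big)\ge3\lambda. \tag{3.5}$$

Let $F_0$ be the restriction of $F$ to $T_0$, and let $E\supset F_0$ be the closure of $F_0-F_0$. If $E=\{0\}$, then (3.5) is impossible and there is nothing to prove. Otherwise, since $H_q(E,2s)\le2(A/s)^p$, Lemma 3.2 with $\rho=\lambda/8$ yields a body $W$ with (3.4) and

$$D:=\log\frac{\mathrm{vol}(E+W)}{\mathrm{vol}(W)}\le C_p(A/\varepsilon)^p.$$

*Soft cuts.* We maintain a log-concave function $\psi$ on $V=\mathrm{span}\,E$, initially the indicator of $E+W$. Let $\bar u$ be its current centroid. A *cut* by a vector $\ell\in\mathbb R^{T_0}$ with $\|\ell\|_1=1$ multiplies $\psi(u)$ by

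$$\exp\Big(-\big(1-\langle\ell,u-\bar u\rangle/\lambda\big)_+\Big).$$

This factor is log-concave and at most $1$. It is at most $1/e$ where $\langle\ell,u-\bar u\rangle\le0$. By Grünbaum's inequality, a cut multiplies $\int\psi$ by at most $1-(1-1/e)/e<e^{-1/4}$.

Call the cut *valid for $u^*\in F_0$* if $\langle\ell,u^*-\bar u\rangle\ge\lambda$. Its factor at $u^*+w$ is then at least $\exp(-|\langle\ell,w\rangle|/\lambda)$. By (3.4), the mean of $|\langle\ell,w\rangle|/\lambda$ over $W$ is at most $1/8$. If the first $m$ cuts are valid for $u^*$, Jensen's inequality on $u^*+W\subset E+W$ therefore gives

$$e^{-m/8}\,\mathrm{vol}(W)\le\int\psi\le e^{-m/4}\,\mathrm{vol}(E+W).$$

Hence $m\le8D$.

*The rule.* Suppose the distance from $\bar u$ to $F_0$ in the maximum norm exceeds $\lambda$. Then the separation theorem provides a cut that is valid for all elements of $F_0$. We perform such cuts until the distance is at most $\lambda$, and then output some $u_k\in F$ with $|u_k-\bar u|\le2\lambda$ on $T_0$. On receiving $(t_k,\sigma_k)$, we cut by $\sigma_k$ times the unit vector at $t_k'$. If the total number of cuts ever exceeds $8D$, we stop cutting and give arbitrary outputs.

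If (2.1) holds, then by (3.5) every cut performed is valid for $u^*$. So their number never exceeds $8D$, and in particular $n\le8D$. $\square$

## 4 An Adaptive Greedy Algorithm for Noisy Data of Unknown Smoothness

Put $b_0=\|f^\delta\|-\delta$, so that $b_0\le\|f\|\le B$. If $b_0\le0$, then $f_n=0$ satisfies (1.3). We therefore assume $b_0>0$.

Let $Y=\{y\in U^*\mid\langle y,f^\delta\rangle\ge\delta\}$. For $\beta\ge b_0$ define

$$u_y(h)=\frac{\langle y,f^\delta\rangle-\delta}{2\beta}-\langle y,h\rangle\quad(h\in K),\qquad F_\beta=\{u_y\mid y\in Y\}.$$

This is a nonempty convex subset of $\ell_\infty(K)$.

**Lemma 4.1.** *Under the assumptions of Theorem 1.1, for every $0<\varepsilon\le1/4$ there is an integer $N(\varepsilon)$ such that each $F_\beta$ has a cutting rule of length less than $N(\varepsilon)$ at margin $\varepsilon$, and*

$$N(\varepsilon)\le\begin{cases}C_r(A/\varepsilon)^{1/r},&r\ne1,\\ C(A/\varepsilon)\log(A/\varepsilon),&r=1.\end{cases} \tag{4.1}$$

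*Proof.* Each $u_y$ is the sum of a constant in $[0,1/2]$ and an element of $\widehat K$. The set $\widehat K$ is totally bounded by the Arzelà–Ascoli theorem. Covering the two summands separately gives

$$H(F_\beta,4s)\le H(\widehat K,s)+\log\lceil1/(4s)\rceil\le H(\widehat K,s)+C_rs^{-1/r},$$

and the same holds for $H_q$. Under (E\*) the claim follows from Corollary 2.3 and Theorem 3.3 with $p=1/r$.

Now assume (E) and $r>1$. We use the duality theorem of Artstein, Milman and Szarek [1]. It provides absolute constants $a_1,a_2$ such that every operator $S:\ell_2^m\to X$ satisfies

$$H(S^*U^*,a_1s)\le a_2\,H(SU,s)\qquad\text{for all }s>0,$$

where $U$ is the Euclidean unit ball.

For a probability $q$ on points $h_1,\dots,h_m\in K$, put $Sx=\sum_i\sqrt{q_i}\,x_ih_i$. By the Cauchy–Schwarz inequality, $SU\subset K$. Moreover $\|S^*y\|_2=\|\langle y,\cdot\rangle\|_q$. Hence $H_q(\widehat K,a_1s)\le a_2H(K,s/2)$ for every $q$, and Theorem 3.3 applies. $\square$

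---

**Algorithm 4.1:** Adaptive greedy approximation in a Banach space.

1. Set $b=b_0$, $\varepsilon=1/4$, $k=0$ and $f_0=0$.

2. Begin a *stage*: set $\beta=b$ and start the rule of Lemma 4.1 for $F_\beta$ and $\varepsilon$ with the empty list. Repeat the following $N(\varepsilon)$ times.

   - Increase $k$ by one. Write the output of the rule as $u_{y_k}$ with $y_k\in Y$, and select $g_k\in G$ for $y_k$.
   - If $b\langle y_k,g_k\rangle<\langle y_k,f^\delta\rangle-\delta$, replace $b$ by $\big(\langle y_k,f^\delta\rangle-\delta\big)/\langle y_k,g_k\rangle$. Put $b_k=b$.
   - Let $f_k$ be a best approximation to $f^\delta$ from $Q_k=b_k\,\mathrm{co}\{0,g_1,\dots,g_k\}$.
   - If $b>2\beta$, abort the stage and go to step 3. Otherwise pass $\big(b_kg_k/(2\beta),\,+1\big)$ to the rule.

3. Halve $\varepsilon$ and return to step 2.

---

*Proof of Theorem 1.1.* Admissibility and $y_k\in Y$ give

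$$B\langle y_k,g_k\rangle\ge\langle y_k,f\rangle\ge\langle y_k,f^\delta\rangle-\delta\ge0.$$

When an update of $b$ occurs, the last inequality must be strict. So the denominator is positive and the new value is at most $B$. Thus $b_0\le b_1\le\dots\le B$, which proves the assertions on the coefficients. The sets $Q_k$ increase, so $R_k=\|f^\delta-f_k\|-\delta$ is nonincreasing.

Consider a stage that ends at index $k$ without being aborted. We claim that

$$R_k\le2\beta\varepsilon. \tag{4.2}$$

Otherwise the Hahn–Banach theorem gives $y^*\in U^*$ with

$$\langle y^*,f^\delta-h\rangle>\delta+2\beta\varepsilon\qquad\text{for all }h\in Q_k.$$

Taking $h=0$ shows $y^*\in Y$. For each index $i$ of the stage, the point $h_i=b_ig_i/(2\beta)$ lies in $K$, and $b_ig_i\in Q_k$. Therefore $u_{y^*}(h_i)>\varepsilon$. On the other hand, the update of $b$ ensures $u_{y_i}(h_i)\le0$. So (2.1) holds for $N(\varepsilon)$ steps, contradicting Lemma 4.1.

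Next we show that at the beginning of every stage, and hence throughout it,

$$R_k\le4\beta\varepsilon. \tag{4.3}$$

In the first stage, $R_0=b_0=4\beta\varepsilon$. After a completed stage, (4.3) follows from (4.2), because $\varepsilon$ is halved and $\beta$ does not decrease. After an aborted stage, $\varepsilon$ is halved and $\beta$ is more than doubled, so (4.3) is inherited.

Finally, let step $n$ belong to a stage with margin $\varepsilon$. Then

$$n\le N(\varepsilon)+N(2\varepsilon)+\dots+N(1/4).$$

By geometric summation, $n$ obeys the bound (4.1) with a larger constant. Solving for $\varepsilon$ gives $\varepsilon\le C_rA\,\kappa_r(n)$. Together with (4.3) and $\beta\le B$, this proves (1.3). $\square$

**Corollary 4.2 (Discrepancy principle).** *Let $\delta>0$, $\tau>1$ and $r\ne1$. Stop at the first index $n_*$ with $\|f^\delta-f_{n_*}\|\le\tau\delta$. Then*

$$f_{n_*}\in\mathrm{co}(G_B),\qquad\|f-f_{n_*}\|\le(1+\tau)\delta,\qquad n_*\le1+C_r\Big(\frac{AB}{(\tau-1)\delta}\Big)^{1/r}.$$

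*If $G$ is compact in a Banach space $Z$ continuously embedded in $X$, then $f_{n_*}\to f$ in $Z$ as $\delta\to0$.*

*Proof.* The three assertions follow from (1.3). The closed convex hull of $G_B$ in $Z$ is compact, so the topologies of $Z$ and $X$ agree on it. $\square$

**Remark 4.3.** Maximizing selections are admissible for every pair $(f,B)$ compatible with the data. With such selections $b_n$ never exceeds

$$B_\delta=\min\{b\ge0\mid \mathrm{dist}(f^\delta,\overline{\mathrm{co}}(G_b))\le\delta\}.$$

By (1.3), the limit of $b_n$ belongs to the set on the right, so $b_n\uparrow B_\delta$. For $\delta=0$ the algorithm thus recovers the smallest valid value of $B$ in the limit.

## 5 Sharpness of the Estimates

*Proof of Theorem 1.2 (i).* Let $X=\ell_1^{2n}$, and let $G$ consist of $0$ and the vectors $n^{-r}e_i$. Let $K$ be its symmetric convex hull. Both $K$ and $\widehat K$ are balls of radius $n^{-r}$ in spaces of dimension $2n$. Their entropies vanish for $s\ge n^{-r}$, and otherwise are at most

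$$2n\log(1+2n^{-r}/s)\le C_rs^{-1/r}.$$

Take for $f$ the mean of the $2n$ nonzero elements of $G$. Any $n$ of them miss at least $n$ coordinates of $f$, whose sum is at least $n^{-r}/2$. $\square$

For $r=1$, all scales contribute equally to the bound (2.2). We now build a dictionary in which the costs of the different scales add up while their entropies do not.

*Proof of Theorem 1.2 (ii).* Let $J\ge1$ be minimal with $J4^J\ge n$. For $i=1,\dots,J$ put

$$m_i=2^{J+2-i},\qquad L_i=2^{J+i},\qquad M=m_iL_i=4^{J+1}.$$

Since $J4^J\le8n$ and $n+1\le8^J$, we have $1/M\ge J/(32n)\ge\log(n+1)/(70n)$.

*The dictionary.* Choose a directed graph on $m_i$ vertices, with out-degrees at most $9$ and loops allowed, in which every set of $m_i/4$ vertices has more than $m_i/2$ successors. Such a graph exists. Indeed, if each vertex picks nine successors independently and uniformly, the probability of failure is at most $4^{m_i}2^{-9m_i/4}<1$.

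Let $\Omega_i$ be the set of walks $(\omega_i(1),\dots,\omega_i(L_i))$ in this graph. Put $\Omega_{\le i}=\Omega_1\times\dots\times\Omega_i$, where $\Omega_{\le0}$ is a single point. Let $\Omega=\Omega_{\le J}$ and $X=\ell_\infty(\Omega)$.

For a prefix $\pi\in\Omega_{\le i-1}$, let $[\pi]$ be the set of sequences starting with $\pi$. For $1\le l\le L_i$ and a vertex $v$, let $[\pi,l,v]$ be its subset on which $\omega_i(l)=v$. The dictionary $G$ consists of $0$ and all functions

$$g_{\pi,l,v}=\frac1M\Big(m_i\mathbf 1_{[\pi,l,v]}+1-\mathbf 1_{[\pi]}\Big).$$

These have norm at most $1$. Let $K$ be the symmetric convex hull of $G$, and let $f$ be the constant $1/M$. For fixed $\pi$ and $l$, the mean of $g_{\pi,l,v}$ over $v$ is $f$. Hence $f\in\mathrm{co}(G)$, and for every functional some $v$ gives an admissible element.

*The answers.* We proceed through $i=1,\dots,J$. Suppose the prefix $\pi=(\omega_1^*,\dots,\omega_{i-1}^*)$ has been fixed. For each $l=1,\dots,L_i$ in turn, answer the next $m_i/4$ functionals by admissible elements $g_{\pi,l,v}$. Call the vertices $v$ that occur *forbidden at position $l$*.

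By induction on $l$, at least $m_i/4$ vertices can be reached at position $l$ by walks that avoid all forbidden vertices. Indeed, such a set has more than $m_i/2$ successors, of which at most $m_i/4$ are forbidden. Choose an avoiding walk $\omega_i^*\in\Omega_i$ and append it to the prefix.

This answers $\sum_iL_im_i/4=J4^J\ge n$ functionals, where any beyond the $n$th may be chosen arbitrarily. All answers vanish at the resulting point $\omega^*$, whereas $f(\omega^*)=1/M$. This proves the distance bound. It remains to verify (E\*).

*Rounding one block.* Let $z$ be a nonnegative measure of mass $\alpha$ on $\Omega_i$, let $\eta>0$, and put $N=\lfloor\alpha/\eta\rfloor$. We claim that there are $N$ walks, with repetitions allowed, such that for all $l$ and $v$

$$\big|\,z\{\omega_i(l)=v\}-\eta\cdot\#\{\text{chosen walks with }\omega_i(l)=v\}\,\big|\le2\eta. \tag{5.1}$$

For $N=0$ this is clear. Otherwise, $Nz/\alpha$ differs from $z/\eta$ by less than $1$ on every set. It defines a flow of value $N$ through the layered network with nodes $(l,v)$, in which we split each node into an arc. By the integrality theorem for flows with integer lower and upper capacities [17, Chapter 11], there is an integral flow of value $N$ that rounds the given one up or down on each arc. This flow decomposes into $N$ walks, and they satisfy (5.1).

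*Rounding all blocks.* Let $y$ be a nonnegative measure on $\Omega$ of mass at most $1$. Let $0<s\le1$ and $\eta_i=sL_i$. Starting from $z_J=y$, do the following for $i=J,\dots,1$.

For each $\pi\in\Omega_{\le i-1}$, apply (5.1) to $z_i(\pi,\cdot)$ with $\eta=\eta_i$. Collect the chosen walks, each preceded by its prefix, in a multiset $\mathcal S_i$ of elements of $\Omega_{\le i}$. Define $z_{i-1}(\pi)\in[0,\eta_i)$ as the mass $\alpha-N\eta_i$ that is left over.

Let $\nu_i$ be the measure on $\Omega_{\le i}$ that puts mass $\eta_j$ on the initial segment of each member of $\mathcal S_j$, for all $j\ge i$. By downward induction, the marginal of $y$ on $\Omega_{\le i}$ minus $\nu_i$ equals $z_i$ minus $\eta_i$ times the counting measure of $\mathcal S_i$. Consequently, for $\pi\in\Omega_{\le i-1}$,

$$\big|y[\pi,l,v]-\nu_i[\pi,l,v]\big|\le2\eta_i,\qquad 0\le y[\pi]-\nu_i[\pi]<\eta_i.$$

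For $i=1$ the second inequality controls $y(\Omega)$. Thus the family $(\mathcal S_1,\dots,\mathcal S_J)$ determines each $\langle y,g_{\pi,l,v}\rangle$ up to an error of

$$(2m_i\eta_i+\eta_1+\eta_i)/M\le3s.$$

Since $\nu_1$ has mass at most $1$, we also have

$$\sum_iL_i|\mathcal S_i|\le1/s. \tag{5.2}$$

*Counting.* We have $|\Omega_i|\le m_i9^{L_i}\le e^{4L_i}$, and hence $|\Omega_{\le i}|\le e^{8L_i}$. Give each element of $\Omega_{\le i}$, $1\le i\le J$, the weight $e^{-9L_i}$. These weights add up to at most $\sum_ie^{-L_i}\le1/2$. So all finite lists of such elements, weighted by products, have total weight at most $2$.

A list enumerating a family with (5.2) has weight at least $e^{-9/s}$. There are therefore at most $2e^{9/s}\le e^{10/s}$ such families.

Applying this to the positive and negative parts of $y\in U^*$ splits $\widehat K$ into at most $e^{20/s}$ sets of diameter at most $12s$. Hence $H(\widehat K,12s)\le20/s$ for $s\le1$, and the entropy vanishes for larger $s$. This is (E\*) with $r=1$ and $A=240$. $\square$

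Part (ii) concerns methods that accept every admissible answer, as Algorithm 4.1 does. It makes no claim about best $n$-term approximation or about exactly maximizing selections.

**Remark 5.1.** In the same model, some knowledge of $K$ is necessary. Let $X=\ell_\infty^{2^n}$ and $f\equiv1/2$. Keep an interval of coordinates, initially all of them, and let $c$ be its midpoint. The indicators of $\{j<c\}$ and $\{j>c\}$ average to $f$, so one of them is admissible for any given functional. Return that one, and keep the half of the interval on which it vanishes.

After $n$ steps all answers vanish at a common coordinate, so the error is at least $1/2$. Now let $G$ consist of $0$ and the $2n$ indicators considered, and let $K$ be its symmetric convex hull. Rounding the partial sums of the positive and negative parts of $y$ to multiples of $s$ shows $H(\widehat K,s)\le Cs^{-1}\log(n+1)$. Thus a deterministic method that ignores $K$ can stall at error $1/2$ where Algorithm 4.1 reaches $\mathcal O(n^{-1}\log^2n)$.

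## 6 Examples

**Neural networks in the uniform norm.** Let $P$ be a compact metric space and $X=C(P)$. Let $\Phi$ be a continuous symmetric kernel with $|\Phi|\le1$, and let $K$ be the closed symmetric convex hull of the functions $\Phi(\cdot,t)$. The correlation of a measure $y$ with $\Phi(\cdot,t)$ is $\int\Phi(x,t)\,dy(x)$. Hence $\widehat K$ is isometric to $K$, and (E) and (E\*) coincide.

Take $P=S^d$ and $\Phi(x,t)=|x\cdot t|$. Every convex mixture of these functions is uniformly within $\mathcal O(n^{-1/2-3/(2d)})$ of a convex combination of $n$ of them (Matoušek [13] for large $d$, Siegel [18] for all $d$). Discretizing the nodes and weights gives

$$H(K,s)=\mathcal O\big(s^{-2d/(d+3)}\log(1/s)\big)\qquad(s\to0).$$

The same bound holds for the kernel $\max(x\cdot t,0)$, which differs from $\Phi/2$ by a kernel of finite rank. Theorem 1.1 therefore gives greedy ReLU approximations with uniform residual $\delta+\mathcal O(Bn^{-r})$ for every $r<\frac12+\frac3{2d}$, and with outer weights of sum at most $B$.

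**Positive cubature.** Let $\mathcal F$ be a compact, convex, symmetric subset of the unit ball of $C(P)$ with $H(\mathcal F,s)\le(A/s)^{1/r}$. Take $X=\ell_\infty(\mathcal F)$, let $G$ consist of $0$ and the point evaluations, and let $K$ be its closed symmetric convex hull. Then $\widehat K$ is isometric to $\mathcal F$.

For every probability measure $\mu$ on $P$, Algorithm 4.1 thus produces nested nodes $t_i$ and, for each $n$, weights $c_i\ge0$ with $\sum_ic_i\le1$ and

$$\sup_{u\in\mathcal F}\Big|\int u\,d\mu-\sum_{i=1}^nc_iu(t_i)\Big|\le C_rA\,\kappa_r(n).$$

**Convex minimization.** Let $Q$ be a compact convex set in any normed space, with $H(Q,s)\le(A/s)^p$ for all $s>0$. View its points as functions on the dual unit ball. Let $\phi$ be convex and $1$-Lipschitz on the whole space, and let $u^*$ minimize it over $Q$.

If $\phi(u_k)\ge\phi(u^*)+\varepsilon$, every subgradient $t_k$ at $u_k$ satisfies $\langle t_k,u_k-u^*\rangle\ge\varepsilon$. This is (2.1) with $\sigma_k=-1$. By Corollary 2.3 and Theorem 3.3, $1+C_p(A/\varepsilon)^p$ evaluations of $\phi$ and a subgradient suffice to find an $\varepsilon$-minimizer when $p\ne1$. For $p=1$ the bound has one additional logarithmic factor. The constants depend on neither the dimension nor the norm. For recent results on Lipschitz minimization with mismatched geometries, see [3].
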